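# A Short Convergence Proof for the Alternating Method for Stochastic Linear Programming with Simple Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi's method for stochastic linear programs with simple recourse alternates between linear subprograms, in which the output is fixed, and convex subprograms, in which the support of the decision vector is restricted. His convergence theorem states that, for a solvable problem with compactly supported demand, the method reaches an optimal solution from any feasible start in finitely many steps. Ties, including those caused by degeneracy, must be broken in favor of descent. We derive the whole theorem, including the solvability of the subprograms, from the principle that a linear function is minimized at a vertex. No sequence of bases, limiting direction or rank assumption is needed. The proof also shows that any basic optimal solution of the linear subprogram can be used. A separate short argument weakens compact support to finite mean.

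## 1. Introduction

A stochastic linear program with simple recourse has the form

$$\min\{cx+E\,Q(x,\xi)\;:\;Ax=b,\ x\ge 0\},\tag{SLP}$$

where

$$Q(x,\xi)=\min\{q^+y^++q^-y^-\;:\;y^+-y^-=\xi-Tx,\ y^+\ge0,\ y^-\ge 0\}.$$

Here $A$ is $k\times n$, $T$ is $m\times n$ with rows $T_i$, the random vector $\xi\in\mathbb R^m$ has finite mean, and $q=q^++q^-\ge0$. One may think of $x$ as a production plan, of $w=Tx$ as its output and of $\xi$ as the demand. Shortage is charged at the rates $q^+$ and surplus at the rates $q^-$. As in [7], $n\ge m+k$.

Taking the expectation gives the equivalent deterministic problem

$$\min_{x\in K} f(x),\qquad f(x)=cx+\phi(Tx),\qquad K=\{x: Ax=b,\ x\ge0\},\tag{EDP}$$

where $\phi(w)=\sum_{i=1}^m\phi_i(w_i)$ and

$$\phi_i(t)=q_i^+\,E(\xi_i-t)+q_i\,E\max(t-\xi_i,0).\tag{1.1}$$

By (1.1), $f$ is convex and continuous on all of $\mathbb R^n$. If $|\xi_i|\le R$ almost surely, then $\phi_i$ is affine on $(-\infty,-R]$ and on $[R,\infty)$. When (EDP) is solvable, $v$ denotes its optimal value and $x^*$ an optimal solution.

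The alternating method and its convergence theorem are due to Qi [7, Theorem 4.1], whose report we cite throughout. Related finite methods for transportation problems appear in [8] [9]. The only earlier proof known to us is Qi's, which has two substantial steps. To solve the convex subprograms, it studies a limiting direction of a minimizing sequence. To find a better support, it solves a linear program at each point of a segment of outputs, extracts a sequence with a common optimal basis, inverts that basis and passes to the limit. We replace each of these steps by the choice of a vertex of an explicit polyhedron.

The ingredients are classical. The vertex principle is textbook material [2, Section 2.6]. Fixing $Tx$ and moving to a vertex is the usual way to obtain an optimal solution with at most $m+k$ positive components [5] [11] [7, Theorem 2.4]. Dropping inactive sign constraints is familiar from the sensitivity analysis of degenerate linear programs, a subject surveyed in [4]. Theorem 2.5 below is an existence result of Frank–Wolfe type [1] [3] [6]. The final count of supports is Qi's. Our contribution is the choice of the two polyhedra and the resulting shorter proof, which quotes none of these results.

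Section 2 treats the subprograms, Section 3 recalls the algorithm, and Section 4 proves the theorem.

## 2. Subprograms

Consider a polyhedron in $\mathbb R^n$ given by finitely many linear equations and inequalities. A *vertex*, or *basic solution*, is a point of it at which $n$ linearly independent constraints are active. There are finitely many vertices, and none lies strictly between two other points of the polyhedron. We include the proof of the vertex principle for completeness.

**Lemma 2.1** Let $P$ be a polyhedron containing no line, and let $g$ be an affine function on $P$ that decreases along no ray in $P$ (for example, one that is bounded below). Then for each $y\in P$ there is a vertex $z$ with $g(z)\le g(y)$.

**Proof** Among the points $z\in P$ with $g(z)\le g(y)$, take one with the most active constraints. If it is not a vertex, these constraints stay active along some line through $z$. This line meets $P$ in a segment or a ray, on which $g$ is least at an endpoint. A further constraint is active at that endpoint, a contradiction. ∎

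**Definition 2.2** For $w\in\mathbb R^m$, the *linear subprogram* $L(w)$ is

$$\min\{cx+\phi(w)\;:\;x\in K,\ Tx=w\}.$$

Its objective equals $f$ on its feasible set. We also write $L(w)$ for its optimal value. We call $w$ *feasible* if this program is feasible, and a *certainty equivalent* if $L(w)=v$. ∎

**Theorem 2.3** If (EDP) is solvable, every feasible $L(w)$ has a basic optimal solution.

**Proof** The feasible set lies in the nonnegative orthant, so it contains no line. On it $f$ is affine and at least $v$. By Lemma 2.1 the best vertex is optimal. ∎

Let $\operatorname{supp}(x)\in\{0,1\}^n$ be the indicator vector of the nonzero components of $x$.

**Definition 2.4** Let $M$ be the set of vectors in $\{0,1\}^n$ with exactly $m+k$ ones. For $\ell\in M$, the *convex subprogram* $C(\ell)$ is

$$\min_{x\in K_\ell}f(x),\qquad K_\ell=\{x\in K: x_i=0\text{ whenever }\ell_i=0\}.$$

We also write $C(\ell)$ for its optimal value. We call $\ell$ *feasible* if $K_\ell\neq\emptyset$. ∎

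**Theorem 2.5** If (EDP) is solvable and $\xi$ has compact support, every feasible $C(\ell)$ is solvable.

**Proof** Let $[-R,R]^m$ contain the support of $\xi$. For $x\in K_\ell$, let $P(x)$ be the polyhedron of all $z\in K_\ell$ such that, for each $i$,

$$T_iz\ge R\ \text{ if }T_ix>R,\qquad T_iz\le -R\ \text{ if }T_ix<-R,\qquad T_iz=T_ix\ \text{ otherwise}.$$

It contains $x$ and no line, and on it $f$ is affine and at least $v$. Lemma 2.1 gives a vertex $z$ with $f(z)\le f(x)$.

This vertex solves a nonsingular $n\times n$ system whose rows come from $A$, $T$ and the identity matrix, and whose right-hand entries are at most $\max(R,\|b\|_\infty)$ in absolute value. There are finitely many such matrices, so $\|z\|\le\rho$ for a constant $\rho$ independent of $x$. Hence a minimizer of $f$ on the compact set $\{z\in K_\ell:\|z\|\le\rho\}$ solves $C(\ell)$. ∎

## 3. The Alternating Algorithm

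**Algorithm 3.1** (Qi [7]) Enter at step 1 with $\ell^0\in M$, or at step 2 with $w^0\in\mathbb R^m$, and alternate between the two steps.

1. Find an optimal solution $\bar x^j$ of $C(\ell^j)$ and put $w^j=T\bar x^j$.

2. Call $(x,\ell)$ a *candidate* if $x$ is a basic optimal solution of $L(w^j)$, $\ell\in M$, and
$$\operatorname{supp}(x)\le\ell.\tag{3.1}$$
Select a candidate as $(x^{j+1},\ell^{j+1})$. If there are several, the selection must satisfy
$$C(\ell^{j+1})<C(\ell^j).\tag{3.2}$$
If this is impossible, or if $\ell^{j+1}=\ell^j$, stop and return $(\bar x^j,w^j)$.

When the algorithm is entered at step 2 there is no $\ell^0$, and any candidate may be selected in the first pass. ∎

**Remark 3.2** In [7] the test (3.2) is prescribed when $L(w^j)$ has more than one basic optimal solution. We have made explicit that a degenerate solution is counted once for each $\ell$ satisfying (3.1). The proof in [7] also relies on selecting $\ell^{j+1}$, and the theorem fails without this reading.

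For example, let $n=3$ and $m=k=1$, with $K=\{x\ge0:x_3=1\}$, $Tx=x_1-x_2$, $cx=x_1+x_2$, $\xi\equiv1$ and $q^+=q^-=3$. Then $\ell^0=(0,1,1)$ gives $C(\ell^0)=3$ and $w^0=0$. The only optimal solution of $L(0)$ is $(0,0,1)$. An arbitrary choice in (3.1) could return $\ell^0$ and stop, although $\ell=(1,0,1)$ also satisfies (3.1) and has $C(\ell)=1$. ∎

## 4. The Convergence Theorem

**Theorem 4.1 (Convergence Theorem)** Let $q\ge0$, let (EDP) be solvable, and let $\xi$ have compact support. From any feasible $w^0$ or $\ell^0$, Algorithm 3.1 is well defined and stops after finitely many steps at an optimal solution of (EDP). Inequality (3.2) holds whenever it continues from $\ell^j$ to $\ell^{j+1}$.

**Proof** The solution selected in each subprogram is feasible for the next one. So all the subprograms that occur are solvable, by Theorems 2.3 and 2.5. Candidates exist because a basic solution of $L(w)$ has at least $n-m-k$ zero components.

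Let $w$ be feasible and let $x$ be *any* basic optimal solution of $L(w)$. We claim that there are $\ell\in M$ and $\varepsilon\in(0,1]$ with

$$\operatorname{supp}(x)\le\ell,\qquad C(\ell)\le(1-\varepsilon)L(w)+\varepsilon v.\tag{4.1}$$

Fix the output at $Tx^*$, and keep only the sign constraints that are active at $x$:

$$Z=\{i:x_i=0\},\qquad P=\{z\in\mathbb R^n: Az=b,\ Tz=Tx^*,\ z_i\ge0\text{ for }i\in Z\}.$$

Then $x^*\in P$, and $f(z)=cz+\phi(Tx^*)$ on $P$. The direction $d\ne0$ of any ray in $P$ satisfies $Ad=0$, $Td=0$ and $d_i\ge0$ for $i\in Z$. Hence $x+td$ is feasible for $L(w)$ for small $t>0$. Since $x$ is optimal, $cd\ge0$. Since $x$ is a vertex, $d$ and $-d$ cannot both be such directions, so $P$ contains no line.

Lemma 2.1 now gives a vertex $z$ of $P$ with $f(z)\le f(x^*)=v$. As $P$ has only $m+k$ equations, $z_i=0$ for at least $n-m-k$ indices $i\in Z$. Let $\ell\in M$ vanish at exactly $n-m-k$ of these indices. Both $x$ and $z$ vanish there. For small $\varepsilon>0$ the point $(1-\varepsilon)x+\varepsilon z$ is nonnegative, because $z_i\ge0$ wherever $x_i=0$. It therefore lies in $K_\ell$, and the convexity of $f$ gives (4.1).

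Now consider step 2 after $C(\ell^j)$ has been solved, so that $v\le L(w^j)\le C(\ell^j)$.

If $C(\ell^j)>v$, then (4.1) with $w=w^j$ provides a candidate with $C(\ell)<C(\ell^j)$. Whether or not it is the only candidate, the algorithm continues and (3.2) holds. Since $M$ is finite, we reach $C(\ell^j)=v$ after finitely many steps.

At that point $\bar x^j$ is optimal and no candidate satisfies (3.2). Moreover, $\ell^j$ itself belongs to a candidate: Lemma 2.1, applied to the face $\{x\in K_{\ell^j}:Tx=w^j\}$ of the feasible set of $L(w^j)$, gives a vertex of value $v$. So the algorithm stops, whether there are several candidates or only one. ∎

Since $x$ was arbitrary in (4.1), step 2 never has to search among different basic optimal solutions. Only the choice of $\ell$ matters. The same inequality gives an optimality test that is valid under degeneracy.

**Corollary 4.2** Under the hypotheses of Theorem 4.1, let $x$ be any basic optimal solution of $L(w)$. Then $w$ is a certainty equivalent if and only if $C(\ell)=L(w)$ for every $\ell\in M$ with $\operatorname{supp}(x)\le\ell$.

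**Proof** Every such $\ell$ has $v\le C(\ell)\le L(w)$, so equality holds if $L(w)=v$. If $L(w)>v$, then (4.1) gives one with $C(\ell)<L(w)$. ∎

The following extension is not needed for Qi's theorem.

**Theorem 4.3** Theorem 4.1 remains true if $\xi$ is only assumed to have finite mean instead of compact support.

**Proof** Compact support was used only in Theorem 2.5, to make $f$ affine on $P(x)$. Fix $x^0\in K_\ell$. It suffices to find an $R$ for which $f$ is affine on $P(x)$ for all $x\in K_\ell$ with $f(x)\le f(x^0)$.

Put $w^*=Tx^*$. Since $\phi$ is finite and convex, the optimality condition for (EDP) [10, Theorems 23.8, 23.9 and 27.4] gives a subgradient $\pi$ of $\phi$ at $w^*$ with $(c+\pi T)(x-x^*)\ge0$ for all $x\in K$. The functions

$$D_i(t)=\phi_i(t)-\phi_i(w_i^*)-\pi_i(t-w_i^*)$$

are convex and nonnegative, vanish at $w_i^*$, and satisfy $\sum_iD_i(T_ix)\le f(x)-v$ on $K$.

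On each side of $w_i^*$, the function $D_i$ either vanishes identically or tends to $+\infty$. Choose $R>\|w^*\|_\infty$ so large that, on each of the half-lines $(-\infty,-R]$ and $[R,\infty)$, each $D_i$ is either identically zero or everywhere greater than $f(x^0)-v$. If $x\in K_\ell$ and $f(x)\le f(x^0)$, then $T_ix$ cannot lie in a half-line of the second kind. On one of the first kind, $\phi_i$ is affine. Hence $f$ is affine on $P(x)$. ∎
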